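# A short proof that the mixing closure is a polyhedron

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dash and Günlük (2008) proved that the elementary mixing closure of a rational polyhedron is a polyhedron, defined by a bounded number of mixing inequalities with a bounded number of terms each. We give a short proof of this theorem, with smaller bounds on the number of terms and on the denominators. For a system $Ax\ge b$ with integral data, the proof produces one finite list of multiplier matrices that depends only on $A$ and the set of integer variables, and that suffices for every integral $b$. It also shows that the two types of mixing inequalities define the same closure.

Finally, we shorten the proofs of their upper bounds on the MIR rank of mixing inequalities and on the number of split cuts needed to derive them.

## 1 Introduction

For numbers $0<\beta_1<\dots<\beta_t\le 1$, the *mixing set* of Günlük and Pochet [8] is

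$$S=\{s\in\mathbb R_+,\ z\in\mathbb Z^t \;:\; s+z_k\ge\beta_k \text{ for } k=1,\dots,t\}.$$

Its points satisfy the *mixing inequalities* of type I and type II,

$$s+\beta_1z_1+\sum_{k=2}^t(\beta_k-\beta_{k-1})z_k\ \ge\ \beta_t, \tag{1}$$

$$s+(\beta_1+1-\beta_t)z_1+\sum_{k=2}^t(\beta_k-\beta_{k-1})z_k\ \ge\ \beta_t. \tag{2}$$

Dash and Günlük [5] apply these inequalities to a general mixed-integer set by aggregating its constraints. They prove that the resulting *mixing closure* is a polyhedron, with a description that is bounded both in the number of inequalities and in the number of terms [5, Theorem 4.4, Corollary 4.5 and Theorem 4.6].

The corresponding theorem for mixed-integer rounding (MIR) inequalities, or equivalently split cuts, is due to Cook, Kannan and Schrijver [4]. It has short proofs by Dash, Günlük and Lodi [6] and by Averkov [2]. Mixing adds the difficulty that the number of terms $t$ is not bounded in advance.

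The argument in [5], which is the only earlier one we know, takes a violated inequality with the fewest terms and improves it by solving a linear program. It then classifies the bases of this program, brings them to block arrow form, and follows the denominators through an LU factorization. Type II inequalities need an additional argument, and finiteness comes from the integer hulls of a family of separation problems.

We keep the first step, namely the minimal inequality and the linear program, and replace the rest with three observations.

1. Subtracting one row of multipliers from the others turns a type II inequality into a type I inequality with one term fewer. This disposes of type II. It also shows that no constraint involving $b$ is tight at an optimal vertex of the linear program.
2. Such a vertex is determined by a single aggregated row, and this row solves a system with only $\operatorname{rank}(A)$ equations, however large $t$ is. Cramer's rule then bounds all denominators.
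3. In suitable coordinates the multipliers are nonnegative, and decreasing them by integers strengthens the inequality. They can therefore be confined to a bounded set.

These steps have antecedents. Denominator bounds independent of the number of blocks were proved for general block-structured linear programs by Brand, Koutecký and Ordyniak [3], who, like [5], analyze the inverse of a basis. The passage to linearly independent rows in the second step parallels a result of Andersen, Cornuéjols and Li [1] on split cuts. The third step is the rounding argument familiar from Gordan's lemma and from Schrijver's work on the Chvátal closure [10]. A version of it for pure integer sets is [5, Lemma 4.1]. We use none of these results, and the proof of the closure theorem relies only on the facts listed below.

Section 2 defines mixing inequalities for general sets and compares the two types. Section 3 proves the closure theorem. Section 4, which the closure theorem does not use, treats MIR rank and the length of derivations.

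### 1.1 Preliminaries

Let $P=\{x\in\mathbb R^n: Ax\ge b\}$, where $A$ has $m$ rows, and let $P_I$ be the set of points of $P$ with $x_i\in\mathbb Z$ for all $i\in I$. The data are rational, so after scaling the rows we assume that $A$ and $b$ are integral. We exclude the trivial case $A=0$. Multipliers are row vectors, and $v=Ax-b$ is the slack vector, which is nonnegative on $P$.

Let $r$ be the rank of $A$. Let $g$ be the largest absolute value of a subdeterminant of $A$, and let $f$ be the least common multiple of the nonzero subdeterminants. Put $h=(\sqrt r\,g)^r$.

Besides Cramer's rule, we need three standard facts (see [11]).

- A feasible and bounded linear program in nonnegative variables has an optimal vertex.
- A rational polyhedral cone is generated by finitely many integral vectors.
- An $r\times r$ matrix with entries in $[-g,g]$ has determinant at most $h$ in absolute value (Hadamard's inequality).

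## 2 Mixing inequalities for general sets

The following definitions are those of [5]. Let $\Lambda$ be a real matrix with rows $\lambda^1,\dots,\lambda^t\in\mathbb R^m$, and define

$$\theta_k=\lceil\lambda^kb\rceil-1,\qquad \beta_k=\lambda^kb-\theta_k\in(0,1],\qquad z_k=\lambda^kAx-\theta_k=\lambda^kv+\beta_k .$$

We set $\beta_0=0$. The matrix $\Lambda$ is a *good mixing matrix* if $\beta_1<\dots<\beta_t$ and each $\lambda^kA$ is an integral vector that vanishes outside $I$.

Call $\delta\in\mathbb R^m$ *admissible* for $\Lambda$ if $\delta\ge0$ and $\delta+\lambda^k\ge0$ for all $k$. The least admissible vector has entries $\delta_j=\max\{0,-\lambda^1_j,\dots,-\lambda^t_j\}$. The $t$-term mixing inequalities *generated by* a good mixing matrix $\Lambda$ are (1) and (2) with $s=\delta v$, for this least $\delta$. In particular, the type I inequality can be written as

$$\delta v+\sum_{k=1}^t(\beta_k-\beta_{k-1})(z_k-1)\ \ge\ 0. \tag{3}$$

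The *mixing closure* $clo(P_I)$ consists of the points of $P$ that satisfy both inequalities for every good mixing matrix.

Increasing $\delta$ weakens either inequality on $P$. Hence, to show that a point of $P$ violates an inequality generated by $\Lambda$, we may use any admissible $\delta$.

We now compare the two types, which coincide when $\beta_t=1$. Part (b) below is the familiar device of counting $s\ge0$ as one more constraint of the mixing set.

**Lemma 2.1** *Let $\Lambda$ be a good mixing matrix with $t$ rows.*

*(a) If $\bar x\in P$ violates the type II inequality generated by $\Lambda$, then $t\ge2$ and $\bar x$ violates a type I inequality with $t-1$ terms.*

*(b) If $\beta_t<1$, then the type I inequality generated by $\Lambda$ is the type II inequality generated by $\Lambda$ with a zero row appended.*

**Proof.** (a) Let $\epsilon_k$ be the coefficient of $z_k$ in (2), so that $\sum_k\epsilon_k=1$. Let $\Lambda'$ have the rows $\lambda^k-\lambda^t$ for $k<t$, and put $\delta'=\delta+\lambda^t$. This vector is admissible for $\Lambda'$, and

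$$\beta'_k=\beta_k-\beta_t+1,\qquad z'_k-1=z_k-z_t,\qquad \delta'v=\delta v+z_t-\beta_t .$$

Thus $\Lambda'$ is good and $\beta'_k-\beta'_{k-1}=\epsilon_k$ for $1\le k<t$. The left-hand side of (3) for $\Lambda'$ and $\delta'$ is

$$\delta v+z_t-\beta_t+\sum_{k=1}^{t}\epsilon_k(z_k-z_t)\;=\;\delta v+\sum_{k=1}^t\epsilon_kz_k-\beta_t ,$$

which is negative at $\bar x$. If $t=1$, the same expression equals $\delta'v$ and is nonnegative on $P$. So $t\ge2$.

(b) The zero row has $\beta_{t+1}=z_{t+1}=1$ and leaves $\delta$ unchanged. With these values, (2) for $t+1$ terms reduces to (1). ∎

It will be convenient to replace $\Lambda$ and an admissible $\delta$ by the nonnegative vectors

$$\mu^0=\delta,\qquad \mu^k=\delta+\lambda^k\quad(k=1,\dots,t).$$

We call $\mu=(\mu^0,\dots,\mu^t)$ a *good tuple* if $\mu\ge0$ and the rows $\mu^k-\mu^0$, $k=1,\dots,t$, form a good mixing matrix $\Lambda(\mu)$. Substituting $z_k=(\mu^k-\mu^0)v+\beta_k$ into (3) gives

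$$(1-\beta_t)\,\mu^0v+\sum_{k=1}^t(\beta_k-\beta_{k-1})\,\mu^kv\ \ge\ \sum_{k=1}^t(\beta_k-\beta_{k-1})(1-\beta_k). \tag{4}$$

We say that $\mu$ *cuts off* a point of $P$ if the point violates (3), or equivalently (4). The point then violates the type I inequality generated by $\Lambda(\mu)$.

## 3 Polyhedrality of the mixing closure

For $\pi=(\pi^1,\dots,\pi^t)$ with $t\ge1$ and each $\pi^k\in\mathbb Z^n$, define

$$R(\pi)=\{\mu=(\mu^0,\dots,\mu^t)\ge0\;:\;(\mu^k-\mu^0)A=\pi^k\ \text{ for } k=1,\dots,t\}.$$

This polyhedron does not involve $b$. We first show that only vertices of such polyhedra are needed.

**Lemma 3.1** *Every $\bar x\in P\setminus clo(P_I)$ is cut off by a good tuple that has $\beta_t<1$ and is a vertex of some $R(\pi)$.*

**Proof.** By Lemma 2.1(a), $\bar x$ violates a type I inequality. Choose one with the least number $t$ of terms, and let $\bar\Lambda$ generate it. Fix

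$$\pi^k=\bar\lambda^kA,\qquad \theta_k=\lceil\bar\lambda^kb\rceil-1,\qquad \bar z_k=\pi^k\bar x-\theta_k,\qquad \bar v=A\bar x-b.$$

Regard $\beta_k=(\mu^k-\mu^0)b-\theta_k$ as an affine function of $\mu$, and consider the linear program

$$\min\Big\{\mu^0\bar v+\sum_{k=1}^t(\beta_k-\beta_{k-1})(\bar z_k-1)\;:\;\mu\in R(\pi),\ \ 0=\beta_0\le\beta_1\le\dots\le\beta_t\le1\Big\}.$$

The chosen inequality gives a feasible point of negative value. The objective is bounded below, because $\mu^0\bar v\ge0$ and each $\beta_k$ lies in $[0,1]$. Let $\mu$ be an optimal vertex.

From the rows $\mu^k-\mu^0$, discard those with $\beta_k=\beta_{k-1}$. Some row remains, since otherwise the optimal value would be $\mu^0\bar v\ge0$. The remaining rows form a good mixing matrix for which $\mu^0$ is admissible, and the left-hand side of (3) at $\bar x$ is the optimal value, which is negative. By the minimality of $t$, no row was discarded. So $\mu$ is a good tuple that cuts off $\bar x$.

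If $\beta_t=1$, then the violated inequality is also of type II, and Lemma 2.1(a) contradicts the minimality of $t$. Hence $0<\beta_1<\dots<\beta_t<1$. As none of the constraints on the $\beta_k$ is tight, $\mu$ is a vertex of $R(\pi)$. ∎

We next bound the denominators of these vertices independently of $t$.

**Lemma 3.2** *If $\mu$ is a vertex of $R(\pi)$, then $df\mu$ is integral for some positive integer $d\le h$.*

**Proof.** Keep $r$ linearly independent columns of $A$ and the matching entries of each $\pi^k$. Since $R(\pi)$ is nonempty, the deleted equations are redundant. Because $\mu$ is a vertex, the following holds:

$$\text{if }\nu^0A=\nu^1A=\dots=\nu^tA\text{ and }\nu\text{ vanishes wherever }\mu\text{ does, then }\nu=0. \tag{5}$$

Applying (5) to tuples $\nu$ with a single nonzero block shows that the rows of $A$ in the support of $\mu^k$ are linearly independent. Extend them to a nonsingular $r\times r$ submatrix $B_k$ of $A$. With $\sigma=\mu^0A$ and $\pi^0=0$, we have

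$$\mu^k=(\sigma+\pi^k)B_k^{-1}\qquad(k=0,\dots,t), \tag{6}$$

where the right-hand side is padded with zeros outside the rows of $B_k$.

For each $k$, collect the columns $c$ of the adjugate of $B_k$ that satisfy $(\sigma+\pi^k)c=0$. These correspond to the zero entries of $\mu^k$ on the rows of $B_k$. Each collected vector $c$ is integral, has entries in $[-g,g]$, and satisfies $\sigma c\in\mathbb Z$.

The collected vectors span $\mathbb R^r$. Indeed, suppose that $\tau c=0$ for all of them. Then the padded vectors $\nu^k=\tau B_k^{-1}$ satisfy $\nu^kA=\tau$ and vanish wherever $\mu^k$ does, so (5) gives $\tau=0$.

Choose $r$ linearly independent collected vectors as the columns of a matrix $C$, and put $d=|\det C|\le h$. Since $\sigma C$ is integral, so is $d\sigma$. Since each $fB_k^{-1}$ is integral, (6) shows that $df\mu$ is integral. ∎

We can now prove the closure theorem.

**Theorem 3.3** *Let $A\in\mathbb Z^{m\times n}$ be nonzero and let $I\subseteq\{1,\dots,n\}$. There is a finite set $\mathcal F$ of matrices, depending only on $A$ and $I$, with the following properties.*

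*(a) Each member of $\mathcal F$ has, for some positive integer $d\le h$, fewer than $df$ rows and all entries in $\frac1{df}\mathbb Z$.*

*(b) For every $b\in\mathbb Z^m$, the set $clo(P_I)$ is defined by $Ax\ge b$ and the type I inequalities generated by those members of $\mathcal F$ that are good mixing matrices for $P_I$.*

*In particular, the mixing closure of a rational polyhedron is a rational polyhedron.*

**Proof.** For each $t\ge1$, fix a finite set $G_t$ of integral generators of the cone

$$K_t=\{(\nu^0,\dots,\nu^t)\ge0\;:\;(\nu^k-\nu^0)A\text{ vanishes outside }I\text{ for }k=1,\dots,t\}.$$

Let $\mathcal F$ consist of the matrices with rows $\mu^1-\mu^0,\dots,\mu^t-\mu^0$ such that, for some positive integer $d\le h$,

$$1\le t<df,\qquad df\mu\text{ is integral},\qquad 0\le\mu\le\sum_{\rho\in G_t}\rho .$$

This set is finite, does not depend on $b$, and satisfies (a).

To prove (b), let $\bar x\in P\setminus clo(P_I)$. Take $\mu$ from Lemma 3.1 and $d$ from Lemma 3.2. The numbers $\beta_1,\dots,\beta_t$ are distinct multiples of $1/(df)$ in $(0,1)$, so $t<df$. As $\mu\in K_t$, we can write $\mu=\sum_{\rho\in G_t}\alpha_\rho\rho$ with all $\alpha_\rho\ge0$. Put

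$$\mu'=\sum_{\rho\in G_t}(\alpha_\rho-\lfloor\alpha_\rho\rfloor)\rho .$$

Then $0\le\mu'\le\mu$, and $\mu-\mu'$ is an integral point of $K_t$. Since $A$ and $b$ are integral, $\mu'$ is a good tuple with the same $\beta_1,\dots,\beta_t$ as $\mu$. Also, $\Lambda(\mu')\in\mathcal F$.

Replacing $\mu$ by $\mu'$ leaves the right-hand side of (4) unchanged and cannot increase its left-hand side on $P$. So $\mu'$ cuts off $\bar x$, and $\bar x$ violates the type I inequality generated by $\Lambda(\mu')$. ∎

The matrix $\Lambda(\mu')$ has $\beta_t<1$, so Lemma 2.1(b) applies to it and gives the following.

**Corollary 3.4** *Suppose that $\bar x\in P$ violates a mixing inequality of either type. Then, for some positive integer $d\le h$, it violates one of type I and one of type II, each with at most $df$ terms and with all $\beta_k\in\frac1{df}\mathbb Z$. In particular, either type alone defines $clo(P_I)$.*

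This contains Theorem 4.4 and Corollary 4.5 of [5] with their original constant. That constant is $\Omega F^2$, where $F$ is the product of the distinct nonzero subdeterminants of $A$, and $\Omega$ is the factorial of $(\sqrt m\,(g+1)!)^m$, rounded to an integer. Since $d\le h\le(\sqrt m\,(g+1)!)^m$, the number $d$ divides $\Omega$. Also $f$ divides $F$, so $df$ divides $\Omega F^2$.

**Remark 3.5** The same proof gives a further bound on the number of terms. If $B_k$ and $B_l$ consist of the same rows of $A$, then (6) shows that $\mu^kb-\mu^lb$ is a multiple of $1/\det B_k$. For the tuple of Lemma 3.1, the numbers $\mu^0b,\dots,\mu^tb$ are distinct modulo 1. Each set of $r$ rows therefore serves at most $g$ indices, and $t+1\le\binom mr g$. So the inequalities in Corollary 3.4 can also be taken to have at most $\binom mr g$ terms.

## 4 MIR rank and lengths of derivations

A *split cut* for a polyhedron $Q$ is an inequality that holds on both $Q\cap\{\alpha x\le\alpha_0\}$ and $Q\cap\{\alpha x\ge\alpha_0+1\}$, where $\alpha$ and $\alpha_0$ are integral and $\alpha$ is supported on the integer variables. Nemhauser and Wolsey [9] showed that split cuts and MIR inequalities define the same closure. The *MIR rank* of an inequality is the least number of rounds of this closure after which it is valid.

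We return to the set $S$, starting from its continuous relaxation. The bounds below are those of [5, Theorems 2.1, 2.5 and 5.1], and we use the disjunction and the intermediate inequalities found there. The simplification is to treat type II first and to order the terms cyclically, so that one argument covers both types and no multipliers have to be computed. We do not revisit the lower bounds on rank, for which see [5] and Dey [7].

**Theorem 4.1** *Inequality (2) has MIR rank at most $t-1$ and can be derived by a sequence of at most $\binom t2$ split cuts. For inequality (1), the bounds are $t$ and $\binom{t+1}2$.*

**Proof.** For nonempty $J\subseteq\{1,\dots,t\}$, write the type II inequality for the constraints in $J$ as $E_J\ge0$, by moving its right-hand side to the left. For $J=\{i\}$ this is the original constraint $s+z_i\ge\beta_i$. Let $t\ge2$, and put $E=E_{\{1,\dots,t\}}$ and $z_{t+1}=z_1+1$. Direct subtraction gives

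$$E-E_{\{2,\dots,t\}}=(\beta_1+1-\beta_t)(z_1-z_2),$$

$$E-E_{\{1,k,\dots,t\}}=\sum_{j=2}^{k-1}(\beta_j-\beta_{j-1})(z_j-z_k)\qquad(k=3,\dots,t+1),$$

where $\{1,k,\dots,t\}$ means $\{1\}$ when $k=t+1$.

If $z_1\ge z_2$, the first difference is nonnegative. If $z_1\le z_2-1$, then $z_{t+1}\le z_2$, so the minimum of $z_2,\dots,z_{t+1}$ is attained at some $k\ge3$. The second difference is nonnegative for this $k$. Hence $E\ge0$ is a split cut for the polyhedron defined by $E_{\{2,\dots,t\}}\ge0$ and $E_{\{1,k,\dots,t\}}\ge0$, $k=3,\dots,t+1$. These inequalities have fewer than $t$ terms, and the rank bound follows by induction.

When this argument is applied to a set $\{i,j,j+1,\dots,t\}$ with $i<j\le t$, it uses only singletons and smaller sets of the same form. There are $\binom t2$ sets of this form. Listing their inequalities by increasing number of terms gives the derivation.

If $\beta_t=1$, then (1) is the same as (2). Otherwise, view $s\ge0$ as an additional constraint $s+z\ge1$ in which $z$ is the constant 1. Then (1) is the type II inequality for these $t+1$ constraints. The disjunctions above are still split disjunctions, so the argument applies with $t+1$ in place of $t$. ∎

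## References

[1] K. Andersen, G. Cornuéjols and Y. Li, Split closure and intersection cuts, *Mathematical Programming* **102** 457–493 (2005).

[2] G. Averkov, On finitely generated closures in the theory of cutting planes, *Discrete Optimization* **9** 209–215 (2012).

[3] C. Brand, M. Koutecký and S. Ordyniak, Parameterized algorithms for MILPs with small treedepth, arXiv:1912.03501 (2019).

[4] W. J. Cook, R. Kannan and A. Schrijver, Chvátal closures for mixed integer programming problems, *Mathematical Programming* **47** 155–174 (1990).

[5] S. Dash and O. Günlük, On mixing inequalities: rank, closure and cutting plane proofs, IBM Research Report RC24633 (2008). A journal version appeared in *SIAM Journal on Optimization* **20** (2009). Our numbering and comparisons refer to the report.

[6] S. Dash, O. Günlük and A. Lodi, MIR closures of polyhedral sets, *Mathematical Programming* **121** 33–60 (2010).

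[7] S. S. Dey, A note on the split rank of intersection cuts, CORE Discussion Paper 2008/56 (2008).

[8] O. Günlük and Y. Pochet, Mixing mixed-integer inequalities, *Mathematical Programming* **90** 429–457 (2001).

[9] G. L. Nemhauser and L. A. Wolsey, A recursive procedure to generate all cuts for 0-1 mixed integer programs, *Mathematical Programming* **46** 379–390 (1990).

[10] A. Schrijver, On cutting planes, *Annals of Discrete Mathematics* **9** 291–296 (1980).

[11] A. Schrijver, *Theory of Linear and Integer Programming*, Wiley, Chichester (1986).
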